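# Bounding the Cost of Fine-grained RDF Data Completeness Assessment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Darari, Razniewski, Prasojo, and Nutt showed how to decide whether an RDF graph and its completeness statements guarantee that a query is complete. We determine how much of this reasoning a given query requires. To every basic graph pattern under bag semantics we assign a computable rational number $\kappa$. Over graphs with $n$ triples, a completeness guarantee depends on $\Theta(n^\kappa)$ statements in the worst case, and a reasoner that sees the statements only through the transfer operator must test $\Theta(n^\kappa)$ hypothetical triples. These bounds are unconditional and allow self-joins. When all predicates are IRIs, the exponents that occur are exactly $0,1,\frac32,2,\frac52,\dots$ For minimal patterns, the original algorithm with a cache applies the transfer operator an asymptotically optimal number of times. For self-join-free patterns with $\kappa\ge1$ and forest-shaped statements, the best exponent of $n$ in the running time depends on $\kappa$ alone, and for each $\varepsilon>0$ a fixed set of statements already forces constant-depth circuits of size $\Omega(n^{\kappa-\varepsilon})$.

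## 1 Introduction

A fact that is absent from an RDF source may still be true. Many sources nevertheless cover some topics in full, such as the crew of a space mission, and *completeness statements* record this knowledge. A query engine can use them to certify that no answer is missing.

If the data is ignored, this check is small. It takes one application of the *transfer operator*, which evaluates the statements over a graph, and one statement per triple pattern of the query justifies a positive outcome [2]. Darari et al. [1] obtained stronger inferences by taking the data into account. Their algorithm applies the operator repeatedly, and one application took about 20 minutes in their experiments. They therefore developed an index for *SP-statements*, which have the form $(s,p,?v)$, and left more general statements to future work.

Their problem is $\Pi^P_2$-complete, and the journal version [3] studies its complexity further. Complexity classes, however, do not tell us how the work for one query grows with the graph, or how much of it a better algorithm or index could avoid. To our knowledge, no tight bounds of this kind were known.

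Our contributions are as follows:

1. For every basic graph pattern (BGP) $P$, we define an exponent $\kappa(P)$ and prove matching worst-case bounds of $\Theta(n^{\kappa(P)})$ on the number of indispensable statements, on the load placed on the transfer operator, and on the memory of a deterministic index.
2. For minimal BGPs, we show that the algorithm of [1] with a cache is asymptotically optimal in its number of operator applications. For self-join-free BGPs, we give a simple formula for $\kappa$.
3. For self-join-free BGPs with $\kappa\geq1$ and forest-shaped statements, we show that queries with equal exponents are equally hard, up to factors polylogarithmic in the graph and polynomial in the statements. We also prove a lower bound for constant-depth circuits.

Section 2 gives a motivating scenario and Section 3 the framework. Sections 4, 5, and 6 contain the three contributions. Related work, a discussion, and conclusions follow in Sections 7 to 9.

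## 2 Motivating Scenario

One of the benchmark patterns of [1] asks for a crew, its missions, and their operators:
$$P_0=\{(a99,crew,?x),\ (?x,mission,?y),\ (?y,operator,?z)\}.$$
Let the graph consist of the $2m$ triples $(a99,crew,c_i)$ and $(f_j,operator,nasa)$, for $1\le i,j\le m$. Suppose it is stated to be complete for $(a99,crew,?x)$, for $(?y,operator,?z)$, and for each triple $(c_i,mission,f_j)$.

By the first two statements, a new answer must link some $c_i$ to some $f_j$. The other statements exclude this, so $P_0$ is complete. Dropping any one of these $m^2$ statements destroys the guarantee. Even a perfect index would have to retrieve all of them.

Now take another benchmark pattern of the same shape:
$$P_1=\{(ann,mother,?x),\ (?x,mother,?y),\ (?y,mother,?z)\}.$$
Here the construction fails, because a statement that closes the last pattern closes the middle one too. We will see that linearly many statements always suffice for $P_1$. Thus the cost depends on which parts of a query the statements can tell apart.

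## 3 Formal Framework

*RDF and SPARQL.* We use the framework of [1] and treat literals like IRIs. A graph is a finite set of triples. A BGP is a finite set of triple patterns, with variables allowed in every position. A *match* of a BGP $S$ in a graph $H$ is a mapping $\theta$ on $\mathrm{var}(S)$ with $\theta S\subseteq H$, and $[\![S]\!]_H$ is the set of matches. A match *meets* a graph $D$ if $\theta S\cap D\neq\emptyset$.

We reserve infinitely many IRIs, called *nulls*, which occur in no query, statement, or data graph $G$. They may occur in extensions of $G$. The frozen graph $\widetilde S$ results from replacing the variables of $S$ by distinct nulls.

*Completeness Statements.* We identify a statement with its non-empty BGP. For a finite set $\mathcal C$ of statements, the transfer operator is
$$T_{\mathcal C}(H)=\bigcup\{\theta S\mid S\in\mathcal C,\ \theta\in[\![S]\!]_H\}.$$
An extension $G'\supseteq G$ is *valid* if $T_{\mathcal C}(G')\subseteq G$. A graph $D$ disjoint from $G$ *violates* $S$ over $G$ if some match of $S$ in $G\cup D$ meets $D$. So $G\cup D$ is valid iff $D$ violates no statement.

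**Definition 1 (Completeness Entailment [1]).** We write $\mathcal C,G\models Compl(P)$ if $[\![P]\!]_{G'}=[\![P]\!]_G$ for every valid extension $G'$.

As in [1], queries have bag semantics, so it suffices to consider their BGPs. Throughout, $P$ is a fixed non-empty BGP and $G$ has at most $n$ triples. Hidden constants may depend on $P$.

*Reasoners.* A *transfer reasoner* is an algorithm, possibly randomized with error at most $1/3$, that decides entailment. It knows $P$ and $G$, but accesses $\mathcal C$ only by applying $T_{\mathcal C}$ to graphs $H$ of its choice. Its *load* is the expected sum of $|H\setminus G|$ over all applications. The algorithm of [1] is a transfer reasoner.

## 4 Bounding Completeness Entailment

We first isolate the potential counterexamples that a reasoner has to examine. We then count them and show that the count cannot be improved.

### 4.1 Preliminaries

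A *null map* is a function on IRIs that fixes every non-null IRI. A *renaming* of a graph replaces its nulls injectively by nulls. We write $D^\circ$ for the BGP obtained from a graph $D$ by turning its nulls into distinct variables. Matches of $D^\circ$ thus correspond to null maps on $D$.

For graphs $D,D'$ disjoint from $G$, write $D'\sqsubseteq_G D$ if every statement violated by $D'$ over $G$ is also violated by $D$ over $G$. This is a preorder, and it has a finite description.

**Lemma 1 (Comparing Extensions).**

(a) $D'\sqsubseteq_G D$ iff for every non-empty $E\subseteq D'$ there is a null map $h$ with $hE\subseteq G\cup D$ and $hE\cap D\ne\emptyset$. In particular, this holds if $hD'\subseteq D$ for some null map $h$.

(b) If $A\subseteq G$, $D\cap G=\emptyset$, and $D'\sqsubseteq_A D$, then $D'\cap G=\emptyset$ and $D'\sqsubseteq_G D$.

*Proof.* (a) The condition is necessary because $D'$ violates $E^\circ$. Conversely, let $\theta$ be a match of $S$ in $G\cup D'$ that meets $D'$, and take $h$ for $E=\theta S\cap D'$. As $h$ fixes the IRIs of $G$ and $S$, the mapping $h\theta$ is a match in $G\cup D$ that meets $D$.

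(b) By (a), a triple of $D'$ without nulls lies in $D$, hence not in $G$. The null maps that witness (a) over $A$ also do so over $G$. ∎

**Definition 2 (Gap).** A *gap over $G$* is a pair $(A,B)=(\mu P\cap G,\ \mu P\setminus G)$, for a mapping $\mu$ on $\mathrm{var}(P)$, such that $B\neq\emptyset$ and every non-null IRI of $B$ occurs in $A$ or $P$. Its *anchors* are the IRIs that occur in both $A$ and $B$ but not in $P$. It is *open* if $B$ violates no statement of $\mathcal C$ over $G$.

Up to renaming, there are finitely many gaps over $G$.

**Lemma 2 (Open Gaps).** The entailment $\mathcal C,G\models Compl(P)$ fails iff there is an open gap over $G$. In that case there is one of the form $(\mu O,\ \widetilde{\mu(P\setminus O)})$ with $O\subsetneq P$ and $\mu\in[\![O]\!]_G$.

*Proof.* An open gap gives a valid extension $G\cup B$ with a new answer. Conversely, let $\nu$ be a new answer over a valid $G'$. Put $O=\{t\in P\mid\nu t\in G\}$, let $\mu$ be the restriction of $\nu$ to $\mathrm{var}(O)$, and let $B=\widetilde{\mu(P\setminus O)}$. The null map $\tilde v\mapsto\nu v$ sends $B$ into $G'\setminus G$. Hence $B\cap G=\emptyset$, and $(\mu O,B)$ is open by Lemma 1(a). ∎

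Many gaps need no test of their own, because another gap is open whenever they are. The next definition keeps only the essential ones.

**Definition 3 (Critical Gap).** A gap $(A,B)$ is *critical* if:

- **(C1)** every null map $h$ with $hB\subseteq A\cup B$ and $hB\cap B\neq\emptyset$ satisfies $hB=B$;
- **(C2)** for every gap $(A',B')$ over $A$ with $B'\sqsubseteq_A B$, the graph $B'$ contains a renaming of $B$.

Both conditions depend only on $P$, $A$, and $B$, and not on the rest of $G$.

**Lemma 3 (Critical Gaps Suffice).** If some gap over $G$ is open, then some critical gap over $G$ is open.

*Proof.* Among the open gaps whose second component is $\sqsubseteq_G$-minimal, choose $(A,B)$ with $|B|$ smallest. Let $\mu$ be its mapping. We first show:

$(*)$ If $h$ is a null map with $hB\subseteq G\cup B$ and $hB\cap B\ne\emptyset$, then $hB=B$.

Since $h\mu P=A\cup hB$, the mapping $h\mu$ defines a gap with second component $B_1=hB\cap B$. As $B_1\sqsubseteq_G B$, this gap is also open and minimal. Thus $|B_1|\ge|B|\ge|hB|$, which gives $(*)$. Condition (C1) follows.

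For (C2), let $(A',B')$ be a gap over $A$ with $B'\sqsubseteq_A B$. By Lemma 1(b), it is a gap over $G$ with $B'\sqsubseteq_G B$. It is therefore open, and minimality gives $B\sqsubseteq_G B'$.

We apply Lemma 1(a) twice. There is a null map $g$ with $gB\subseteq G\cup B'$ and $E:=gB\cap B'\ne\emptyset$. There is also a null map $h$ with $hE\subseteq G\cup B$ and $hE\cap B\ne\emptyset$. By $(*)$, $hgB=B$. Since $h$ fixes $G$, no triple of $gB$ lies in $G$, so $gB\subseteq B'$. Moreover, $hg$ permutes the nulls of $B$, so $g$ maps them injectively to nulls. ∎

**Definition 4 (Completeness Exponent).** The *weight* of a gap $(A,B)$ is the maximum of $\sum_x w_x$ over numbers $w_x\ge0$, one per anchor, such that the anchors in each triple of $A$ have total at most 1. The *completeness exponent* $\kappa(P)$ is the largest weight of a critical gap over any graph.

Critical gaps exist, by Lemmas 2 and 3 with $\mathcal C=G=\emptyset$. Say that two gaps have the same *type* if they correspond under a bijection of IRIs that fixes the IRIs of $P$ and preserves nulls and non-nulls. There are finitely many types, and by Lemma 1(a) we can decide which are critical. Hence $\kappa(P)$ is a computable rational number.

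### 4.2 Counting Critical Gaps

We use the bound of Atserias, Grohe, and Marx [5] in its dual form. A natural join of relations with at most $n$ tuples each has at most $n^\rho$ tuples. Here $\rho$ is the largest total of non-negative attribute weights that sum to at most 1 in each relation.

**Proposition 1.** Up to renaming, the critical gaps over $G$ have $O(n^{\kappa(P)})$ different second components.

*Proof.* Fix a representative $(A_0,B_0)$ of a critical type, with anchor set $X$. A gap of this type over $G$ has the form $(fA_0,fB_0)$ with $fA_0\subseteq G$, and $f|_X$ determines $fB_0$ up to renaming. For $t\in A_0$, the values of $f$ on the anchors in $t$ are determined by $ft\in G$. So $f|_X$ lies in a join of relations of size at most $n$, one for each $t$, and the bound applies. ∎

### 4.3 A Matching Construction

Fix a critical gap $(A,B)$ of weight $\kappa=\kappa(P)$, with optimal numbers $w_x$. Let $m=n/(8|P|)\ge1$. Give each anchor $x$ a set of $\lceil m^{w_x}\rceil$ new non-null IRIs, its *copies*. Let $\pi$ send each copy to its anchor and fix all other IRIs.

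Let $Z$ be the set of ways to choose one copy of every anchor. For $a\in Z$, let $A_a$ and $B_a$ result from $A$ and $B$ by substituting the chosen copies, and put
$$G=\bigcup_{a\in Z}A_a .$$
Each triple of $A$ has at most $8m$ images, so $|G|\le n$, while $|Z|\ge m^\kappa$. Since $\pi G=A$ and $\pi B_a=B$, every $(A_a,B_a)$ is a gap over $G$.

It remains to exclude all gaps over $G$ in such a way that each $B_a$ needs a statement of its own. A *lift* of a BGP replaces each occurrence of an anchor by one of its copies, chosen independently for each occurrence. Let $\mathcal S$ consist of all statements that have at most $|P|$ patterns, use only IRIs of $A$ and $P$, and are not violated by $B$ over $A$. This set is finite up to variable names. Define
$$\mathcal C_*=\{L\mid L\text{ is a lift of a member of }\mathcal S\cup\{B^\circ\}\}.$$

**Lemma 4 (Indispensability).** The only statement of $\mathcal C_*$ that $B_a$ violates over $G$ is $B_a^\circ$.

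*Proof.* Let $L$ be a lift of $S\in\mathcal S\cup\{B^\circ\}$, and let $\theta$ be a match of $L$ in $G\cup B_a$ that meets $B_a$. Then $\pi\theta$ is a match of $S$ in $A\cup B$ that meets $B$, so $S=B^\circ$. By (C1), $\pi(\theta L)=B$, and hence $\theta L\subseteq B_a$. Every copy in $L$ therefore occurs in $B_a$, which means $L=B_a^\circ$. ∎

**Lemma 5 (Entailment).** $\mathcal C_*,G\models Compl(P)$.

*Proof.* Suppose that $(A',B')$ is an open gap over $G$. Given a non-empty $E\subseteq\pi B'$, choose $F\subseteq B'$ that $\pi$ maps bijectively onto $E$. Then $F^\circ$ is a lift of $E^\circ$, and $B'$ violates it. As the gap is open, $E^\circ\notin\mathcal S\cup\{B^\circ\}$, even up to variable names. By the definition of $\mathcal S$, the graph $B$ violates $E^\circ$ over $A$.

Taking for $E$ a single triple shows that $\pi B'\cap A=\emptyset$. Hence $(\pi A',\pi B')$ is a gap over $A$. Taking all $E$ shows that $\pi B'\sqsubseteq_A B$, by Lemma 1(a). By (C2), some $E\subseteq\pi B'$ is a renaming of $B$. Then $E^\circ$ is $B^\circ$ up to variable names, a contradiction. ∎

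We can now state the main result.

**Theorem 1 (Cost of Completeness Entailment).** Let $P$ be any non-empty BGP. In the worst case over graphs with at most $n$ triples and finite sets of statements, each of the following is $\Theta(n^{\kappa(P)})$:

(a) the size of a smallest $\mathcal C'\subseteq\mathcal C$ with $\mathcal C',G\models Compl(P)$, when the entailment holds;

(b) the load of the best transfer reasoner;

(c) the number of bits that the best deterministic index for $P$ and $G$ keeps between insertions, if it receives the statements one at a time and then decides entailment.

*Proof.* For the upper bounds, list the graphs $B$ of Proposition 1. By Lemmas 2 and 3, the entailment holds iff each of them violates a statement. For (a), keep one such statement per $B$. For (b), apply $T_{\mathcal C}$ to each $G\cup B$. For (c), keep one bit per $B$.

For the lower bounds, put $\mathcal C_a=\mathcal C_*\setminus\{B_a^\circ\}$. By Lemmas 4 and 5, the entailment holds for $\mathcal C_*$ and fails for every $\mathcal C_a$. This proves (a).

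For (b), say that $H$ *exposes* $a$ if $T_{\mathcal C_*}(H)\ne T_{\mathcal C_a}(H)$. Then some triple of $H$ is returned by $B_a^\circ$ and by no other statement of $\mathcal C_*$. This triple is not in $G$, because $\{t\}$ is a lift of a member of $\mathcal S$ for every $t\in G$. So $H$ exposes at most $|H\setminus G|$ elements of $Z$.

With the same random choices, the runs on $\mathcal C_*$ and $\mathcal C_a$ agree until $a$ is exposed. The run on $\mathcal C_*$ must therefore expose each $a$ with probability at least $1/3$, and its load is at least $|Z|/3$.

For (c), first insert $\{B_a^\circ\mid a\in W\}$ for some $W\subseteq Z$. Inserting $\mathcal C_a$ afterwards yields entailment iff $a\in W$. Hence the $2^{|Z|}$ sets $W$ lead to different states. ∎

## 5 Practical Fragments of Queries

We now make the exponent explicit for common queries and compare it with the algorithm of [1].

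### 5.1 Minimal BGPs

A BGP $P$ is *minimal* if every substitution $g$ with $gP\subseteq P$ permutes $\mathrm{var}(P)$.

**Definition 5 (Attainable Part).** A set $O\subseteq P$ is *attainable* if there is a chain $\emptyset=O_0\subseteq\dots\subseteq O_r=O$ such that, for each $i\ge1$, every substitution $g$ that fixes $\mathrm{var}(O_{i-1})$ and satisfies $gO_i\subseteq P$ also satisfies $gO_i\subseteq O_i$.

For $O\subsetneq P$, read the variables of $O$ as new non-null IRIs and the other variables as nulls. Then $(O,P\setminus O)$ is a gap, whose anchors are the variables shared by $O$ and $P\setminus O$. We write $\rho(O)$ for its weight.

**Lemma 6 (Attainable Parts Are Critical).** Let $P$ be minimal and $O\subsetneq P$ attainable. Then $(A,B)=(O,P\setminus O)$ is critical. Moreover, every null map $h$ with $hB\subseteq A\cup B$ satisfies $hB=B$.

*Proof.* Such an $h$ maps $P$ into itself and fixes each triple of $A$. By minimality it permutes $P$, so $hB=B$. This also gives (C1).

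For (C2), let $\nu$ define a gap $(A',B')$ over $A$ with $B'\sqsubseteq_A B$. Take a null map $h$ with $hB'\subseteq A\cup B$. Then $\alpha=h\nu$ is an automorphism of $P$. Replacing $\nu$ by $\nu\alpha^{-1}$, we may assume that $h\nu$ is the identity.

We show by induction that $\nu$ is the identity on $\mathrm{var}(O_i)$. Let $S_i$ be $O_i$ with only the variables of $O_{i-1}$ read as IRIs. By attainability, $B$ does not violate $S_i$, so neither does $B'$. By induction, $\nu$ is a match of $S_i$ in $A\cup B'$, and hence $\nu O_i\subseteq A$. Thus $\nu$ has non-null values on $\mathrm{var}(O_i)$, and there it equals $h\nu$.

Finally, $h\nu$ is the identity on the remaining variables, so $\nu$ maps them injectively to nulls. Hence $B'$ is a renaming of $B$. ∎

Algorithm 1 of [1] explores partial mappings $\mu$, starting from the empty one. For each, it applies $T_{\mathcal C}$ to $G\cup\widetilde{\mu P}$. The patterns whose frozen images are returned form the *crucial part*, and $\mu$ is extended in all ways that map this part into $G$. The *cached* algorithm stores the results and never applies $T_{\mathcal C}$ twice to the same graph.

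**Theorem 2 (Optimality of the Cached Algorithm).** Let $P$ be minimal. Then
$$\kappa(P)=\max\{\rho(O)\mid O\subsetneq P\text{ attainable}\}.$$
The cached algorithm makes $O(n^{\kappa(P)})$ applications. In the worst case, every transfer reasoner makes an expected number of $\Omega(n^{\kappa(P)})$ applications, however large the graphs it submits.

*Proof.* We claim that each explored $\mu$ lies in $[\![O]\!]_G$ for some attainable $O$. This holds initially with $O=\emptyset$. Given $\mu$ and $O$, write $\bar\mu$ for $\mu$ followed by freezing, and put
$$H=G\cup\bar\mu P,\qquad O'=O\cup\{t\in P\mid\bar\mu t\in T_{\mathcal C}(H)\}.$$
The extensions of $\mu$ lie in $[\![O']\!]_G$, so we must show that $O'$ is attainable.

Let $g$ fix $\mathrm{var}(O)$ and satisfy $gO'\subseteq P$. Define a null map by $h\tilde v=\bar\mu gv$ for $v\in\mathrm{var}(O')\setminus\mathrm{var}(O)$. Then $h\bar\mu t=\bar\mu gt$ for all $t\in O'$. If $t\in O$, then $gt=t$. If $t\in O'\setminus O$, then $\bar\mu t\in\theta S$ for a match $\theta$ in $H$ of some $S\in\mathcal C$. We have $\theta S\subseteq G\cup\bar\mu O'$, so $h\theta S\subseteq H$. This image contains $\bar\mu gt$, and therefore $gt\in O'$. The claim follows.

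For a given $O\neq P$, the graph $H$ depends only on the values of $\mu$ on the anchors. The join bound allows at most $n^{\rho(O)}$ such graphs. For $O=P$ we have $H=G$. So the cached algorithm has load $O(n^{\max\rho(O)})$, and Theorem 1(b) gives $\kappa(P)\le\max\rho(O)$. Lemma 6 gives the reverse inequality.

For the last assertion, apply Section 4.3 to an attainable part of largest weight. By Lemma 6, every match in $G\cup B_a$ of a lift $L$ of $B^\circ$ meets $B_a$. By Lemma 4, there is no such match unless $L=B_a^\circ$.

Let $\mathcal C'_a$ consist of $\mathcal C_a$ and the statements $B_a^\circ\cup L$, with variables renamed apart, for all lifts $L\ne B_a^\circ$ of $B^\circ$. The entailment still fails for $\mathcal C'_a$. However, $T_{\mathcal C'_a}(H)=T_{\mathcal C_*}(H)$ unless $B_a^\circ$ is the only lift of $B^\circ$ with a match in $H$. Each application thus exposes at most one $a$, and we conclude as in Theorem 1(b). ∎

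**Example 1.** Consider a path of length at least 2 that starts at an IRI and uses one predicate, such as $P_1$. Its attainable parts are its prefixes. Indeed, in the first set of a chain that is not a prefix, a maximal run of patterns after an omitted one can be shifted one step towards the start, which violates Definition 5. A proper non-empty prefix has one anchor, so $\kappa=1$.

**Example 2.** For $k\ge2$, take the patterns $(?x_i,p,?x_{i+1})$ and $(?x_i,q,?x_{i+1})$ with $i\in\mathbb Z_k$. The endomorphisms are the rotations, so this BGP is minimal. The first non-empty set of a chain is invariant under rotation and thus contains a whole cycle, which bounds the weight by $k/2$. The $p$-cycle is attainable and has this weight. Hence $\kappa=k/2$.

**Corollary 1 (Possible Exponents).** The exponents of BGPs whose predicates are IRIs are exactly $0,1,\frac32,2,\frac52,\dots$

*Proof.* Each triple has at most two anchors. A weight is then the fractional independence number of a graph, which is half-integral [6]. It is at least 1 if there is an anchor. A single pattern has exponent 0, and Example 2 supplies the other values. ∎

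### 5.2 Self-Join-Free BGPs

A BGP is *self-join-free* if its predicates are pairwise distinct IRIs. A *join variable* is one that occurs in at least two patterns of $P$. A set $Y$ of join variables is *separable* if each $y\in Y$ occurs in a pattern $t_y$ containing no other member of $Y$.

**Proposition 2.** If $P$ is self-join-free, then $\kappa(P)$ is the largest size of a separable set. Moreover, the join variables occurring in any $O\subseteq P$ are covered by at most $\kappa(P)$ patterns of $O$.

*Proof.* Here $P$ is minimal and all its parts are attainable. If $Y$ is separable, each $y\in Y$ has a second occurrence outside $O=\{t_y\mid y\in Y\}$. Giving each $y$ the number 1 shows $\rho(O)\ge|Y|$.

Conversely, take an inclusion-minimal $O'\subseteq O$ covering the join variables in $O$. Each pattern of $O'$ has a join variable found in no other pattern of $O'$. These variables form a separable set of size $|O'|$, and $\rho(O)\le|O'|$. ∎

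**Example 3.** On a path of length $\ell$ with distinct predicates, a set is separable iff it has no three consecutive variables. So $\kappa=\lfloor2\ell/3\rfloor$, and in particular $\kappa(P_0)=2$.

## 6 Reasoning with Few Statements

The instances of Section 4.3 contain many statements. We now show that $\kappa$ also matters when the statements are few, simple, and open to inspection.

A *forest statement* has IRIs as predicates, and its patterns with variables as both subject and object form a forest, without loops or parallel edges. SP-statements are a special case. Let $\|\mathcal C\|$ be one plus the total number of patterns. For forest statements, semijoin reduction computes $T_{\mathcal C}(H)$ in time $O(\|\mathcal C\|\cdot|H|)$ [7]. We write $\mathrm{Ent}(P)$ for entailment with input $G$ and a set $\mathcal C$ of forest statements.

### 6.1 A Common Core Problem

The problem $\mathrm{Cov}_k$ has as input a graph $H$, non-empty sets $D_1,\dots,D_k$ of IRIs, and a set $\mathcal R$ of forest statements. In these, parameters $\xi_1,\dots,\xi_k$ may stand in place of IRIs as subjects and objects. Substituting $d\in D_1\times\dots\times D_k$ for the parameters turns $R$ into $R[d]$. The question is whether every $d$ is *covered*, meaning that some $R[d]$ has a match in $H$.

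**Lemma 7 (From Covering to Entailment).** Let $P$ be self-join-free and $\kappa(P)\ge k\ge1$. Then $\mathrm{Cov}_k$ reduces to $\mathrm{Ent}(P)$ in linear time. The statements depend only on $\mathcal R$, and the graph is $H$ together with $\sum_i|D_i|$ triples that depend only on the $D_i$.

*Proof.* We may assume that $H$ and $\mathcal R$ use no predicate of $P$. Take a separable set $\{y_1,\dots,y_k\}$, let $O=\{t_{y_1},\dots,t_{y_k}\}$, and choose $s_i\in P\setminus O$ containing $y_i$. Let $\sigma_d$ map $y_i$ to $d_i$, the other variables of $O$ to fixed new IRIs, and the remaining variables to nulls. Put $G=H\cup\bigcup_d\sigma_dO$.

An *$i$-reader* for a variable $u$ is a pattern with the predicate of $s_i$, with $u$ at a position where $s_i$ has $y_i$, and with a new variable at the other end. We use two kinds of statements:

- the statement $\{(?u,p,?v)\}$, for each predicate $p$ of $O$;
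- for each $R\in\mathcal R$, the statement $\bar R$ obtained by replacing every occurrence of each $\xi_i$ by a new variable with its own $i$-reader, and adding one more 1-reader on new variables.

These are forest statements. Suppose $d$ is not covered. In $G\cup\sigma_dP$, the only triple with the predicate of $s_i$ is $\sigma_ds_i$, so every $i$-reader binds its variable to $d_i$. No $\bar R$ then has a match, and $\sigma_d$ defines an open gap.

Conversely, let $\nu$ define an open gap $(A,B)$. The first statements force $\nu O\subseteq G$, so $d_i:=\nu y_i\in D_i$. Each $\nu s_i$ lies in $B$. A match of $R[d]$ in $H$ would extend to a match of $\bar R$ meeting $B$. Hence $d$ is not covered. ∎

**Lemma 8 (From Entailment to Covering).** Let $P$ be self-join-free and $k\ge\max(1,\kappa(P))$. Then $\mathrm{Ent}(P)$ reduces to a conjunction of at most $2^{|P|}$ instances of $\mathrm{Cov}_k$. Each has $|H|+\sum_i|D_i|=O(n\log n)$ and $\|\mathcal R\|=O(\|\mathcal C\|^2)$, and is built in time proportional to the sum of these bounds.

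*Proof.* We may assume $G\ne\emptyset$, by adding a triple with an unused predicate. We build one instance for each $O\subsetneq P$.

Let $J$ be the set of join variables in $O$. By Proposition 2, it is covered by patterns $t_1,\dots,t_{k'}\in O$ with $k'\le k$. For each $x\in J$, fix an occurrence of $x$ in some $t_{i(x)}$. Let every $D_i$ consist of names for the triples of $G$. A tuple $d$ defines a mapping $\mu_d$ on $J$, which reads the value of $x$ from the corresponding position of $d_{i(x)}$. Every match of $O$ in $G$ restricts to some $\mu_d$. Put $B_d=\widetilde{\mu_d(P\setminus O)}$.

Each variable of $O$ outside $J$ occurs in one pattern only. So, by Lemma 2, the entailment holds iff for all $O$ and $d$ one of the following is true:

1. for some $t\in O$, the pattern $\mu_dt$ has no match in $G$;
2. some triple of $B_d$ lies in $G$;
3. some statement has a match in $G\cup B_d$ that meets $B_d$.

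We express each condition by members of $\mathcal R$, using new predicates.

*Conditions 1 and 2.* Add $(g,val_x,c)$ to $H$ when the triple $g$ has $c$ at the position chosen for $x$. Then $(\xi_{i(x)},val_x,?u)$ binds $?u$ to $\mu_d(x)$. For a given pattern of $P$, each condition concerns at most two such values. If it concerns none, we evaluate it directly and drop the instance if it is true. If it concerns one, we mark the values that satisfy it.

If it concerns two, it says that a pair lies inside, or outside, a relation with at most $n$ pairs. Order the IRIs of $G$. Over all first components, the admissible second components form $O(n)$ intervals, hence $O(n\log n)$ dyadic intervals. Link each first component to its dyadic intervals, and each dyadic interval to its members. A path of length two now tests the condition.

*Condition 3.* We represent each triple with predicate $p$ by a walk with labels $p^1,p^2,p^3,p^4$. For $g=(b,p,c)\in G$, add $b\to g\to g\to g\to c$. For $t=(\alpha,p,\beta)\in P\setminus O$, add
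$$b\to[\alpha{=}b]\to t\to[\beta{=}c]\to c$$
for all possible values $b$ of $\alpha$ and $c$ of $\beta$. The possible values of a variable in $J$ are the IRIs of $G$. Any other term has one value, namely itself or its null. This takes $O(n)$ triples.

Call a node $[x{=}b]$ with $x\in J$ *active* if $\mu_d(x)=b$, and call all other nodes active. The walks with labels $p^1,\dots,p^4$ through active nodes represent exactly the triples of $G\cup B_d$ with predicate $p$.

Activity of $?e$ is tested by the patterns $(?e,req_i,?z_i),(?z_i,ok,\xi_i)$ for $i\le k$. For $x\in J$, the $req_{i(x)}$-edge of $[x{=}b]$ is a loop, and its $ok$-edges lead to those $g$ with $(g,val_x,b)\in H$. All other $req_i$-edges, one per node and index, lead to a node $\top$ that has $ok$-edges to all $g$. This again takes $O(n)$ triples.

Finally, take $S\in\mathcal C$ and a pattern $s\in S$ that has the predicate of some $t\in P\setminus O$. Replace each pattern of $S$ by a path of length four, with activity tests at its first and third inner nodes. In the path for $s$, fix the middle node to be $t$. The result is a forest statement saying that $S$ has a match in $G\cup B_d$ that sends $s$ into $B_d$. We add it to $\mathcal R$ for all such $S$ and $s$. ∎

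### 6.2 Running Time and Circuit Size

Circuits below have NOT gates and AND and OR gates of unbounded fan-in. We use a theorem of Amano [8], which extends work of Rossman [9]. For every $\delta>0$ there is an $\ell\ge2$ such that, for all sufficiently large $K$, constant-depth circuits detecting a $K$-clique in $\ell$-uniform hypergraphs on $N$ vertices have size $\Omega(N^{(1-\delta)K})$.

**Theorem 3 (Forest Statements).** Let $P$ be self-join-free, with $\kappa=\kappa(P)\ge1$.

(a) $\mathrm{Ent}(P)$ is decidable in time $O(n^{\kappa+1}\|\mathcal C\|)$.

(b) If $\mathrm{Ent}(P)$ is decidable in time $O(n^c\|\mathcal C\|^b)$ with $b,c\ge1$, then $\mathrm{Ent}(Q)$ is decidable in time $O((n\log n)^c\|\mathcal C\|^{2b})$ for every self-join-free $Q$ with $\kappa(Q)\le\kappa$.

(c) For every $\varepsilon>0$ there are a fixed set $\mathcal C$ of forest statements and arbitrarily large graphs $U$ with the following property. Constant-depth circuits that decide $\mathcal C,G\models Compl(P)$ for subgraphs $G\subseteq U$, given as $|U|$ bits, have size $\Omega(|U|^{\kappa-\varepsilon})$.

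*Proof.* For (a), test the three conditions in the proof of Lemma 8 for each $O$ and each of the at most $n^\kappa$ tuples $d$. For (b), apply Lemma 8 to $Q$ and then Lemma 7 to $P$, both with $k=\kappa$.

For (c), choose $\ell$ for $\delta=\varepsilon/\kappa$, and choose $r\ge\ell$ so that $K=r\kappa$ is large enough. Given an $\ell$-uniform hypergraph on $[N]$, we build an instance of $\mathrm{Cov}_\kappa$. Let $D_i=[N]^r$, so that a choice of all parameters lists $K$ vertices. The graph $H$ contains:

- $(d,coord_j,d_j)$ for $d\in[N]^r$ and $j\le r$;
- $(e,pos_h,e_h)$ for $e\in[N]^\ell$ and $h\le\ell$;
- $(e,is,missing)$ whenever the entries of $e$ do not form a hyperedge.

For each choice of $\ell$ distinct pairs $(i_h,j_h)\in[\kappa]\times[r]$, put into $\mathcal R$ the forest statement
$$\{(?e,is,missing)\}\cup\{(?e,pos_h,?v_h),\ (\xi_{i_h},coord_{j_h},?v_h)\mid h\le\ell\}.$$
A list is uncovered iff it consists of $K$ distinct vertices forming a clique.

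Lemma 7 yields a set $\mathcal C$ independent of the hypergraph, and a graph $G$ for which the entailment fails iff there is a $K$-clique. Let $U$ be the graph obtained from the hypergraph with no edges. Then $G\subseteq U$ and $|U|=\Theta(N^r)$. Each bit of $G$ is constant or the negation of an input bit. Amano's bound becomes $\Omega(N^{(1-\delta)r\kappa})=\Omega(|U|^{\kappa-\varepsilon})$. ∎

**Corollary 2 (Tractable Classes).** Assume $\mathrm{FPT}\ne\mathrm W[1]$, and let $\mathcal P$ be a recursively enumerable class of self-join-free BGPs. Entailment with forest statements, parameterized by $P\in\mathcal P$, is fixed-parameter tractable iff $\kappa$ is bounded on $\mathcal P$.

*Proof.* If $\kappa$ is bounded, use the algorithm of part (a), with $k=\max(1,\kappa(P))$. Otherwise, given $k$, enumerate $\mathcal P$ until some $P$ has $\kappa(P)\ge k$. The construction above with $\ell=2$, $r=1$, and $k$ parameters, followed by Lemma 7, reduces $k$-Clique to non-entailment for $P$. ∎

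## 7 Related Work

In relational databases, completeness reasoning goes back to Motro [10] and Levy [11], and Razniewski and Nutt [12] related it to query containment. Fan and Geerts [13] and Cao et al. [14] classified the complexity of completeness relative to master data. Corman et al. [15] used the transfer operator to approximate incomplete queries independently of the data.

On the Semantic Web, the closest works are [1] and its extension [3], from which we take the entailment problem, the crucial part, and the algorithm analysed in Theorem 2. Reasoning over large sets of statements without the data is treated in [4]. These works provide algorithms, complexity classes, and experiments, whereas we determine a polynomial degree for each query.

Several of our tools come from elsewhere. The join bound and the use of an optimal dual solution to size a hard instance are from Atserias et al. [5]. Condition (C1) is related to the minimal valuations of Ameloot et al. [16] and to the description of minimal supports by Bienvenu et al. [17]. The exposure argument is the standard sensitivity argument for decision trees [18]. Dyadic descriptions of absent tuples appear in [19], and grouping clique vertices into blocks in [20]. Condition (C2) and the lifting of statements, which together handle self-joins, are to our knowledge new.

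## 8 Discussion

*Limits of Indexing.* If the predicates of $P$ are IRIs, only $O(n)$ SP-statements can matter. A gap violates $(s,p,?v)$ only if $s$ occurs in $G$ or $P$, and $p$ occurs in $P$. By Theorem 1, a linear bound extends to arbitrary statements exactly when $\kappa(P)\le1$. It already fails for the benchmark pattern $P_0$.

*The Role of the Cache.* The star $\{(?x,p_i,?y_i)\mid i\le k\}$, with $k\geq 2$ distinct predicates, has exponent 1. State completeness for $(?x,p_i,?y)$ with $i<k$ and for $(c,p_k,?y)$, and give $c$ equally many values for each $p_i$ with $i<k$. Without the cache, the algorithm makes $\Omega(n^{k-1})$ applications, even with both optimizations of [1].

*The Role of Minimality.* The BGP $\{(c,p,?x_i),(?x_i,q,?y_i)\mid i\le k\}$ is complete iff its first branch is, so its exponent is 1 by Theorem 1(a). Let $c$ have $n$ values $d_j$ for $p$, and state completeness for $(c,p,?v)$ and all $(d_j,q,?v)$. The cached algorithm then submits $n^k$ different graphs, while testing critical gaps takes $O(n)$ applications.

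## 9 Conclusions and Future Work

For every BGP under bag semantics, one computable exponent gives the worst-case number of statements behind a completeness guarantee, the load of a transfer reasoner, and the memory of a deterministic index. For minimal BGPs, the algorithm of Darari et al. with a cache attains this exponent.

Our results on running time are less sharp. For self-join-free queries and forest statements, the upper bound $n^{\kappa+1}$ and the circuit lower bound $n^{\kappa-\varepsilon}$ differ by about a factor of $n$, and we prove no unconditional lower bound for unrestricted algorithms. By Theorem 3(b), settling the running time for one such query would settle its exponent for all with the same $\kappa$. It also remains open whether a comparable exponent exists for projection under set semantics.
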